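# Local Feature Importance from Neighborhoods That Contain No Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local feature importance methods explain an outcome by fitting simple models in a neighborhood of a point. With $d$ features, a small ball has probability $e^{-\Omega(d)}$ and contains no observations, so these methods appear to need exponentially many samples. We show that the answer depends on where the ball is placed. If it is centered at the point of interest, every estimator of the best local linear loss needs $e^{\Omega(d)}$ samples, even for Gaussian features. If it is a uniformly random ball of the same radius containing the point, polynomially many samples and polynomial time suffice. At any fixed accuracy, we recover the optimal local ridge model, the maximum explainable radius, and the local Model Class Reliance interval for most points. The feature distribution is an unknown member of a nonparametric class, and the bounded outcome may depend on the features in any way. With quasi-polynomially many samples, we also recover the entire local Rashomon set for the hinge and logistic losses.

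## 1 INTRODUCTION

Feature importance is often used to study the process that generated a dataset. When this process is heterogeneous, different features matter for different individuals, and a global summary can mislead. Local methods address this by fitting an interpretable model near each point of interest (Ribeiro et al., 2016; Plumb et al., 2018).

Tohidian et al. (2026) make both the neighborhood and the choice of model explicit. Their method, ℓ-MCR, grows a ball around a point for as long as some linear model performs well on it. It then reports the range of importance values over all such models. Their estimator draws samples from inside the ball, and they leave open how neighborhoods should be defined in high dimensions.

The obstacle is that a ball small enough to be local has exponentially small probability. Bhattacharjee and von Luxburg (2024) show that, in the worst case, checking a local explanation takes a number of samples roughly inverse to this probability. The usual remedy is to assume that the outcome is sparse or very smooth. Such assumptions restrict the heterogeneity that a local method is meant to discover.

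In this work we show that empty neighborhoods can be explained with no structural assumption on the outcome. We keep the Euclidean ball and its radius, and choose it uniformly among the balls that contain the point of interest. This has three consequences: (1) the neighborhoods remain local and nested, (2) the point is a typical member of its neighborhood, and (3) the local model can be learned from observations that all lie outside the ball.

Our main contributions are as follows:

- We prove that ℓ-MCR on centered balls requires exponentially many samples, for every estimator (Theorem 2).
- We give a polynomial-time estimator of ℓ-MCR on randomly shifted balls, for the squared loss with a ridge penalty (Theorem 3).
- We estimate the local loss and switch error of all bounded linear classifiers simultaneously, for any Lipschitz loss, from quasi-polynomially many samples (Theorem 4).

## 2 RELATED WORKS

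**Rashomon Sets.** Fisher et al. (2019) introduced Model Class Reliance (MCR), the range of a feature's importance over the set of well-performing models (Breiman, 2001). Tohidian et al. (2026) localize it and study consistency as the number of samples inside the ball grows. In our setting that number is typically zero.

**Data Requirements of Local Explanations.** Bhattacharjee and von Luxburg (2024) give upper and lower bounds for auditing explanations, both governed by the inverse mass of the regions. Their lower bound chooses the regions adversarially, so it does not conflict with our results. Bressan et al. (2026) study the learnability of neighborhood averages through combinatorial parameters of the neighborhood system. We know of no earlier subexponential guarantee for arbitrary outcomes on balls of exponentially small mass. Our lower bound is a quantitative form of hubness (Radovanović et al., 2010), and our estimator is a varying-coefficient model (Hastie and Tibshirani, 1993).

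**Polynomial Approximation in High Dimensions.** Low-degree polynomials have been used to learn Lipschitz functions (Bizeul and Klartag, 2025) and scores of Gaussian mixtures (Chen et al., 2024; Gatmiry et al., 2024). The Gaussian approximation rate for strongly log-concave measures was announced by Bizeul and Klartag and is proved in arXiv:2612.44755.

Lemmas 5–7 adapt known tools to our assumptions. They use stochastic localization (Eldan, 2013), iterated Poincaré inequalities for Appell polynomials (as in Liu and Li, 2022), and the monotonicity argument of Klartag and Putterman (2023). A decay inequality like Lemma 6 appears in the proof of Theorem 40 of arXiv:2612.27425. This work concerns Gaussian smoothing. Our new steps are the passage to a ball with a sharp boundary (Lemma 8) and the approximation of an entire local regression model by polynomials of degree independent of $d$ (Section 7.5).

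## 3 BACKGROUND

Let $(X,Y)\in\mathbb R^d\times[-1,1]$ have an unknown distribution $P$, and let $\mu$ be the law of $X$. We observe $n$ independent samples from $P$. The point of interest $c\sim\mu$ is independent of them. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $B_r(z)$ for the closed ball of radius $r$ about $z$. The class $\mathcal F$ consists of linear models $g(x)=\langle w,x\rangle+b$, and $L(g,x,y)\ge0$ is a loss.

### 3.1 Rashomon Set and Model Class Reliance

Given a ball $B$, draw $(X,Y)$ and $(X',Y')$ independently from $P(\,\cdot\mid X\in B)$. For a set of features $J$, form $X^J$ by replacing the coordinates of $X$ in $J$ with those of $X'$. The *switch error*, the *original error*, and the *best local loss* are

$$e_B^J(g)=\mathbb E\,L(g,X^J,Y),\qquad e_B(g)=e_B^{\varnothing}(g),\qquad R_B=\min_{g\in\mathcal F}e_B(g).$$

The local Rashomon set is $\mathcal R_B(\varepsilon)=\{g\in\mathcal F:e_B(g)\le\varepsilon\}$. Model Class Reliance is the range of the ratio of the two errors over this set:

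$$MCR_B^J(\varepsilon)=\left[\inf_{g\in\mathcal R_B(\varepsilon)}\frac{e_B^J(g)}{e_B(g)},\ \sup_{g\in\mathcal R_B(\varepsilon)}\frac{e_B^J(g)}{e_B(g)}\right].$$

## 4 MODEL RELIANCE ON EMPTY NEIGHBORHOODS

Section 4.1 defines shifted balls and explains why centered balls fail. Section 4.2 states our guarantees, and Section 4.3 gives the algorithm. Distances between standardized observations have order $\sqrt d$, so we write radii as $r=\sigma\sqrt d$. The constant $\sigma>0$ may be arbitrarily small.

### 4.1 Defining the Local Neighborhood

**Definition 1** (Shifted Ball)**.** Draw $U$ uniformly from the unit ball, independently of everything else. The neighborhood of $c$ with radius $r$ is

$$N_r=B_r(\zeta_r),\qquad \zeta_r=c+rU.$$

**Lemma 1.** *The balls $N_r$ increase with $r$, and $c\in N_r\subseteq B_{2r}(c)$. Given $\zeta_r$, the law of $c$ is $\mu(\,\cdot\mid N_r)$. If $X'$ is another draw from this law, then marginally $X'\sim\mu$, and $\mathbb E\langle v,X'-c\rangle^2\le4\sigma^2$ for every unit vector $v$.*

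Each feature of a typical neighbor is therefore within about $2\sigma$ of its value at $c$. Since the balls are nested, the search of Tohidian et al. (2026) applies unchanged.

**Definition 2** (Maximum Explainable Radius)**.** Fix candidate radii $\sigma_1\sqrt d<\dots<\sigma_K\sqrt d$. Then $r^*(\varepsilon)$ is the largest candidate $r$ such that $R_{N_{r'}}\le\varepsilon$ for every candidate $r'\le r$. It is zero if there is no such candidate.

By Lemma 1, shifted balls average back to the population. Centered balls can instead concentrate on a part of the population that is never observed.

**Theorem 2.** *Let $\mu=\mathcal N(0,I_d)$ and $0<\sigma<\sqrt2$. There is $a>0$ such that, for large $d$, some set $S$ with $\mu(S)\le e^{-ad}$ satisfies*

$$\mathbb P_c\Big(\mu\big(S\mid B_r(c)\big)\ge1-e^{-ad}\Big)\ge1-e^{-ad}.$$

*Consider the squared loss, with or without a ridge penalty. For every estimator of $R_{B_r(c)}$ using $n\le e^{ad/2}$ samples, there is an outcome distribution for which its error exceeds $1/4$ with probability at least $0.49$.*

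### 4.2 Sample Complexity

We make two assumptions on the features, with a known constant $\kappa\ge1$.

**Assumption 1.** *For every $s\ge0$ and $\theta\in\mathbb R^d$, the probability measure $\mu_{s,\theta}(dx)\propto e^{\langle\theta,x\rangle-s|x|^2/2}\mu(dx)$ exists and has covariance at most $\kappa I$.*

**Assumption 2.** *The measure $\mu$ has mean zero and a density bounded by $\kappa^d$.*

Assumption 1 says that Gaussian reweighting never creates a direction of large variance. Both assumptions hold, with $\kappa$ independent of $d$, for centered densities $e^{-V}$ with $I/C\preceq\nabla^2V\preceq CI$. They also hold for centered products of uniformly bounded densities on a fixed bounded interval, and for rotations of these products.

Under Assumption 2, every ball of radius $r$ has mass at most $(\sqrt{2\pi e}\,\kappa\sigma)^d$. For small $\sigma$, the neighborhoods below thus contain no sample point with overwhelming probability.

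**Theorem 3.** *Let $\mathcal F$ contain all linear models, and let $L(g,x,y)=(y-g(x))^2+\lambda|w|^2$. Fix $\kappa$, the numbers $\sigma_1,\dots,\sigma_K$, and $\lambda,\varepsilon,\eta,\delta>0$. There are a constant $C$, depending only on these, and an algorithm using $d^C$ samples and $d^C$ arithmetic operations with the following guarantee.*

*Let $d\ge C$, let $P$ be any distribution whose features satisfy Assumptions 1 and 2, and let $j$ be any feature. With probability at least $1-\delta$, at every candidate radius $r$ the algorithm returns:*

1. *a model whose local loss is at most $R_{N_r}+\eta$ and whose slope is within Euclidean distance $\eta$ of the optimal slope;*
2. *the value $R_{N_r}$ to within $\eta$;*
3. *both endpoints of $MCR^{\{j\}}_{N_r}(\varepsilon)$ to within $\eta$, whenever $\eta\le R_{N_r}\le\varepsilon$.*

*In particular, the plug-in radius satisfies*

$$r^*(\varepsilon-\eta)\le\hat r(\varepsilon)\le r^*(\varepsilon+\eta).\tag{1}$$

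The probability is over the sample, $c$, $U$, and the algorithm's randomness. The condition in part 3 ensures that the Rashomon set is nonempty and that the denominator of model reliance is bounded away from zero.

Our next result covers the hinge and logistic losses and recovers the whole Rashomon set.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $Y\in\{\pm1\}$. Let $L(g,x,y)=\ell(g(x),y)$, where $\ell(\cdot,y)$ is 1-Lipschitz and $\ell(0,y)\le1$. Let $\mathcal F=\{g:|w|,|b|\le\Gamma\}$ with $\Gamma\ge1$. For $\eta,\delta\in(0,1)$, put*

$$m=\left\lceil C\,\frac{\Gamma^2}{\eta^2}\log^2\frac{2dK\Gamma}{\eta\delta}\right\rceil,$$

*where $C$ depends only on $\kappa,\sigma_1,\sigma_K$. If $m\le d/4$, then $d^{Cm^3}$ samples suffice to construct estimates such that, with probability at least $1-\delta$,*

$$\max_r\ \max_{J\subseteq\{1,\dots,d\}}\ \sup_{g\in\mathcal F}\big|\hat e^J_{N_r}(g)-e^J_{N_r}(g)\big|\le\eta.$$

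For fixed parameters this sample size is $\exp(O(\log^7d))$. The plug-in Rashomon set lies between $\mathcal R_{N_r}(\varepsilon-\eta)$ and $\mathcal R_{N_r}(\varepsilon+\eta)$, and (1) holds. All proofs are in Section 7.

### 4.3 ℓ-MCR Approximation

Algorithm 1 assigns each observation an artificial center and fits one linear model whose coefficients are polynomials in that center. It is run once per candidate radius, after rescaling the features so that $r^2=d$. The fitted polynomials can then be reused for any point of interest.

**Algorithm 1** Local model reliance without local samples

**Require:** samples $(X_i,Y_i)$, feature $j$, a degree bound, and the weight function $\Psi$ in (8)

1. Draw independent $G_i\sim\mathcal N(0,I)$ and $E_i\sim\chi^2_2$. Set $Z_i=X_i+G_i$ and $T_i=|G_i|^2+E_i$.
2. Over polynomials $w:\mathbb R^d\to\mathbb R^d$ and $b:\mathbb R^d\to\mathbb R$ of bounded degree and coefficient norm, minimize
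$$\sum_i\Psi(T_i)\Big[\big(Y_i-\langle w(Z_i),X_i\rangle-b(Z_i)\big)^2+\lambda|w(Z_i)|^2\Big].$$
3. Repeat step 2 with feature $j$ as the response.
4. On fresh samples, use the same weights to fit polynomials in $Z$ to $X_j$, to $X_j^2$, and to $Y$ times the residual from step 2.
5. Evaluate all fitted polynomials at $\zeta_r$.

**Return:** the local model, its estimated loss, and the interval obtained from (10)

## 5 ILLUSTRATIVE EXAMPLE

Let $X$ be uniform on $[-1,1]^d$. Let $Y=X_2$ when $X_1>0$, and $Y=X_3$ otherwise. Features 2 and 3 have the same global MCR by symmetry.

Shifted balls separate the two regimes. The first coordinates of $c$ and $\zeta_r$ differ in sign with probability at most $\frac12\mathbb E|rU_1|\le\sigma/2$. By Lemma 1, a random member of $N_r$ then belongs to a different regime from $c$ with probability at most $\sigma$. For $\sigma=0.1$, the ball has mass below $0.21^d$. Theorem 3 recovers its local importance from polynomially many samples. The same sample bound holds if the rule for $Y$ is replaced by any function of all $d$ features with values in $[-1,1]$.

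## 6 LIMITATIONS AND CONCLUSION

The mass of a neighborhood does not determine the cost of explaining it. For Gaussian features, two rules for placing a ball of the same radius lead to exponential and polynomial sample complexity. Shifted balls therefore give ℓ-MCR a notion of neighborhood that remains estimable in high dimensions.

Our results are theoretical, and we report no experiments. The exponent in Theorem 3 is large and grows quickly as $\sigma$, $\lambda$, $\eta$, or $\delta$ decreases. The guarantees concern most points drawn from the population, and Assumption 2 excludes discrete features. We do not determine the best exponent or whether Theorem 4 can be made polynomial. For the hinge loss, we also give no efficient method for optimizing model reliance over the estimated set.

## 7 PROOF OF THEOREMS

### 7.1 Proof of Lemma 1

The inclusions follow from the triangle inequality. The joint law of $(c,\zeta_r)$ is proportional to $\mathbf 1\{|x-z|\le r\}\,\mu(dx)\,dz$, which gives the conditional law. Hence $(X',\zeta_r)$ and $(c,\zeta_r)$ have the same distribution. Both $\langle v,X'-\zeta_r\rangle$ and $\langle v,c-\zeta_r\rangle$ have second moment $r^2/(d+2)\le\sigma^2$, and the last claim follows. □

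### 7.2 Proof of Theorem 2

For $t\in(0,1)$, let $Q=\mathcal N(tc,(1-t)I)$. Then

$$\frac{d\mu}{dQ}(x)\propto\exp\Big(\frac{t|x-c|^2}{2(1-t)}\Big).\tag{2}$$

Let $t_0\in(0,1)$ solve $(1-t_0)^2+(1-t_0)=\sigma^2$. Put $\gamma=t_0(1-t_0)/3$ and $S=\{|x|^2\le(1-\gamma)d\}$.

Outside an event of probability $e^{-\Omega(d)}$, the ratio $|c|^2/d$ is within a small fixed distance of 1. For such $c$ and large $d$, we can choose $t$ near $t_0$ so that

$$\mathbb E_Q|X-c|^2=(1-t)^2|c|^2+(1-t)d=r^2-d^{2/3},$$

$$\mathbb E_Q|X|^2=t^2|c|^2+(1-t)d\le(1-2\gamma)d.$$

Gaussian concentration gives $\mu(S)\le e^{-\Omega(d)}$ and $Q(S^{\mathsf c})\le e^{-\Omega(d)}$. Since $\operatorname{Var}_Q|X-c|^2=O(d)$, the shell $r^2-2d^{2/3}\le|x-c|^2\le r^2$ has $Q$-mass at least $1/2$. Comparing (2) on the ball and on this shell yields

$$\mu(S^{\mathsf c}\mid B_r(c))\le2e^{O(d^{2/3})}Q(S^{\mathsf c})\le e^{-\Omega(d)}.$$

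For the second claim, compare $Y=0$ with $Y=\pm\mathbf 1_S(X)$, where the sign is fair and independent of $X$. Their best local losses are $0$ and $\mu(S\mid B_r(c))$. The two sample distributions are within $n\mu(S)$ in total variation. The two probabilities of an error above $1/4$ therefore sum to at least $1-(n+1)e^{-ad}$. □

### 7.3 Polynomial Approximation

The upper bounds have two ingredients. Lemmas 5–7 approximate smooth functions of a Gaussian perturbation of $X$ by polynomials. Lemma 8 shows that averages over a ball can be computed from such functions.

We treat one radius at a time and rescale so that $r^2=d$. This changes $\kappa$, $\lambda$, and $\Gamma$ by factors depending only on $\sigma$. Unless stated otherwise, $C$ depends only on the rescaled $\kappa\ge1$. We write $\|\cdot\|$ for the $L^2$ norm and $\mathcal P_k$ for the polynomials of degree less than $k$.

Let $\theta_s=sX+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion. Given the path up to time $s$, the law of $X$ is $\mu_{s,\theta_s}$. Write $\mathbb E_{s,\theta}$, $a(s,\theta)$, and $\Sigma(s,\theta)$ for the expectation, mean, and covariance under $\mu_{s,\theta}$. We use three standard facts:

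- $\theta_s$ is a diffusion with drift $a$ and identity diffusion matrix, and $\nabla a=\Sigma$.
- Its density $p_s$ satisfies $-\nabla^2\log p_s=I/s-\Sigma$.
- Each $\mu_{s,\theta}$ is subgaussian about its mean with variance parameter $\kappa$, because its log-Laplace transform has Hessian at most $\kappa I$.

In particular, its moments grow polynomially in $\theta$, uniformly for bounded $s$. Put $Q_{s,s'}\varphi(\theta)=\mathbb E[\varphi(\theta_{s'})\mid\theta_s=\theta]$. In this subsection, $\varphi$, $f$, $h$, and the derivatives of $h$ that appear have polynomial growth.

**Lemma 5.** *Let $Q=Q_{s,s+\tau}$ with $0<\tau\le1/(2\kappa)$. Pointwise in $\theta$,*

$$|\nabla^jQ\varphi|\le j!\,(2/\tau)^{j/2}\,(Q|\varphi|^2)^{1/2},\tag{3}$$

$$\Big|Q(\varphi h)-\sum_{j<m}\frac{\tau^j}{j!}\langle Q\nabla^jh,\nabla^jQ\varphi\rangle\Big|\le(2\tau)^{m/2}\big(Q|\varphi|^2\cdot Q|\nabla^mh|^2\big)^{1/2}.\tag{4}$$

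*Moreover, for every polynomial $q$,*

$$|\nabla_\theta^j\mathbb E_{s,\theta}f|\le j!\,(4\kappa)^{j/2}(\mathbb E_{s,\theta}|f|^2)^{1/2},\qquad\mathbb E_{s,\theta}[qf]=\sum_j\frac{\langle\mathbb E_{s,\theta}\nabla^jq,\nabla_\theta^j\mathbb E_{s,\theta}f\rangle}{j!}.\tag{5}$$

*Proof.* For a random vector $W$ with all exponential moments, define the Appell tensors by

$$\frac{e^{\langle v,y\rangle}}{\mathbb Ee^{\langle v,W\rangle}}=\sum_j\frac{\langle\mathcal A_j(y),v^{\otimes j}\rangle}{j!}.$$

The $i$th derivative in $y$ of the left side has mean $v^{\otimes i}$ at $y=W$. Thus, for a symmetric tensor $S$, the polynomial $\langle S,\mathcal A_j\rangle/j!$ has $j$th derivative $S$, and its derivatives of every other order have mean zero. It follows that

$$h-\sum_{j<m}\langle\mathbb E\nabla^jh(W),\mathcal A_j\rangle/j!\tag{6}$$

has mean-zero derivatives of orders $0,\dots,m-1$, and its $m$th derivative is $\nabla^mh$.

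Let $W$ have the law of $\theta_{s+\tau}$ given $\theta_s=\theta$. Its density is proportional to

$$e^{-|y-\theta|^2/(2\tau)}\int e^{\langle y,x\rangle-(s+\tau)|x|^2/2}\mu(dx).$$

The negative logarithm has Hessian at least $I/(2\tau)$. By the Brascamp–Lieb inequality, $W$ has Poincaré constant at most $2\tau$. Applying the Poincaré inequality $j$ times gives $\|\langle S,\mathcal A_j\rangle\|\le j!(2\tau)^{j/2}|S|$.

Changing $\theta$ by $\tau v$ tilts the density by $e^{\langle v,y\rangle}$, so $\mathbb E[\varphi\mathcal A_j]=\tau^j\nabla^jQ\varphi$. Duality gives (3). Applying the Poincaré inequality $m$ times to (6) and pairing with $\varphi$ gives (4).

For the bound in (5), use (3) with $\tau=1/(2\kappa)$ and $\varphi(y)=\mathbb E_{s+\tau,y}f$, followed by Jensen's inequality. For the identity, take $W\sim\mu_{s,\theta}$ and $h=q$. When $m>\deg q$, the expression (6) vanishes, and we pair it with $f$. □

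**Lemma 6.** *If $k\ge1$ and $\varphi\perp\mathcal P_k$ in $L^2(p_1)$, then $\|Q_{s,1}\varphi\|^2\le s^{ke^{-\kappa}}\|\varphi\|^2$ for $0<s<1$.*

*Proof.* Assume $\varphi\ne0$. By Bayes' rule,

$$u(s,\theta):=Q_{s,1}\varphi(\theta)=\frac{\mathbb E[\varphi(\theta_1)\,\omega]}{\mathbb E\,\omega},\qquad\omega=\exp\frac{\langle\theta,\theta_1\rangle-s|\theta_1|^2/2}{1-s}.$$

Every derivative of $u$ is a polynomial in $\theta$, $s$, $(1-s)^{-1}$, and conditional expectations of functions of polynomial growth. It therefore grows polynomially in $\theta$, uniformly for $s$ in compact subsets of $[0,1)$. This justifies the differentiations and integrations by parts below.

Put $I_0(s)=\mathbb E\,u(s,\theta_s)^2$ and $I_1(s)=\mathbb E|\nabla u(s,\theta_s)|^2$. Both are positive for $s>0$, since $u$ has mean zero and is nonzero by uniqueness of Laplace transforms.

The derivative $\partial_s^i\nabla_\theta^j\omega$ at $(0,0)$ is a polynomial in $\theta_1$ of degree at most $2i+j$. Hence $\partial_s^i\nabla^ju(0,0)=0$ whenever $2i+j<k$. Every moment of $\theta_s/\sqrt s$ stays bounded as $s\to0$, so Taylor's theorem gives $I_0(s)=O(s^k)$. The implied constant may depend on $d$ and $\varphi$.

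The function $u$ solves $\partial_su+\langle a,\nabla u\rangle+\frac12\Delta u=0$. Applying Itô's formula to $u$ and $\nabla u$ gives

$$I_0'=I_1,\qquad I_1'=\mathbb E|\nabla^2u|^2-2\,\mathbb E\langle\nabla u,\Sigma\nabla u\rangle.$$

For $\mathcal L=\Delta+\langle\nabla\log p_s,\nabla\rangle$, Bochner's identity and Cauchy–Schwarz give

$$\mathbb E|\nabla^2u|^2+\mathbb E\langle\nabla u,(I/s-\Sigma)\nabla u\rangle=\mathbb E(\mathcal Lu)^2\ge I_1^2/I_0.$$

Thus $I_1'\ge I_1^2/I_0-(1/s+\kappa)I_1$, so $e^{\kappa s}sI_1/I_0$ is nondecreasing. If it took a value $k'<k$, then $I_0(s)\ge\text{const}\cdot s^{k'}$ near zero, contradicting $I_0=O(s^k)$. Therefore $(\log I_0)'\ge ke^{-\kappa}/s$. Integrate up to 1 and use $I_0\le\|\varphi\|^2$. □

**Lemma 7.** *For $m,k\ge1$ and $0<\tau\le1/(2\kappa)$, in $L^2(p_1)$,*

$$\operatorname{dist}(h,\mathcal P_k)\le(2\tau)^{m/2}\|\nabla^mh\|+e^{-\tau ke^{-\kappa}/4}\sum_{j<m}(4\tau)^{j/2}\|\nabla^jh\|.$$

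*The same holds for vector-valued $h$.*

*Proof.* Let $\varphi$ be $h$ minus its projection onto $\mathcal P_k$, so that $\|\varphi\|^2=\mathbb E[\varphi h]$. Apply (3) between times $1-\tau$ and $1-\tau/2$, and then Lemma 6:

$$\|\nabla^jQ_{1-\tau,1}\varphi\|\le j!\,(4/\tau)^{j/2}e^{-\tau ke^{-\kappa}/4}\|\varphi\|.$$

Average (4) with $s=1-\tau$, insert this bound, and divide by $\|\varphi\|$. The vector case follows coordinatewise by Minkowski's inequality. □

Taking $m=1$ shows that bounds on $\|h\|$ and $\|\nabla h\|$ give any fixed accuracy with a degree independent of $d$.

### 7.4 From Gaussian Weights to Balls

Write $Z=\theta_1=X+G$, and let $p$ be its density. Let $\mathbb E_z$ denote expectation given $Z=z$, and put $a(z)=a(1,z)$ and $\bar X=X-a(Z)$. Lemma 5 extends to functions of $(X,Y)$ by first conditioning on $X$.

As in slice sampling (Neal, 2003), let $T=|G|^2+E$ with an independent $E\sim\chi_2^2$. The joint density of $(G,T)$ at $(x,t)$ is $\frac12(2\pi)^{-d/2}e^{-t/2}\mathbf 1\{|x|^2\le t\}$. Given $T=d$, the noise $G$ is therefore uniform on the ball of radius $r$. The density of $T\sim\chi^2_{d+2}$ at $d$ is $\pi_d\ge1/(5\sqrt d)$, by Stirling's formula.

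We replace conditioning on $T=d$ by a weight. For an even integrable function $\nu:\mathbb R\to[0,1]$, define

$$\Psi_\nu(t)=\frac1{2\pi\pi_d}\int\nu(\xi)e^{i\xi(t-d)}\,d\xi.$$

Let $p_\zeta$ be the density of $\zeta=\zeta_r$. For a function $F(X,Y,z)$, write $\bar F(z)=\mathbb E[F(X,Y,z)\mid X\in B_r(z)]$.

**Lemma 8.** *Let $d\ge24$. Let $F$ be either a function $f(X,Y)$ with $|f|\le1$, or the matrix $VV^\top$ with $V=(1,Y,\bar X)$. There is $\xi_1\ge1$, depending only on $\kappa$, such that*

$$\int\big\|p_\zeta(z)\bar F(z)-p(z)\mathbb E_z[\Psi_\nu(T)F]\big\|_{\rm op}\,dz\le C\sqrt d\int(1-\nu(\xi))\beta(\xi)\,d\xi,\tag{7}$$

*where $\beta(\xi)=e^{-d\xi^2/(4\xi_1^2)}$ for $|\xi|\le\xi_1$, and $\beta(\xi)=e^{-d/4}(\xi_1/|\xi|)^{d/8}$ otherwise.*

*Proof.* We first show that $\mathbb E\|\mathbb E_Z[e^{i\xi T}F]\|_{\rm op}\le C\beta(\xi)$. Split $F$ into blocks and choose maximizing unit vectors measurably in $Z$. It suffices to bound $|\mathbb E[f\,H(Z,X)e^{i\xi|G|^2}]|$, where $|f|\le1$ and

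$$H(z,x)=v_0(z)\prod_{l=1}^j\langle v_l(z),x-a(z)\rangle,\qquad j\le2,\quad|v_l|\le1.$$

Let $Z'=X+G'$ use an independent copy of the noise. By conditioning on $(X,Y)$ and applying Cauchy–Schwarz, the square of this quantity is at most

$$\mathbb E\Big[H(Z,X)\overline{H(Z',X)}\,e^{i\xi(|G|^2-|G'|^2)}\Big].$$

The pair $(X,Z+Z')$ has the law of $(X,\theta_2)$ and is independent of $W=Z-Z'\sim\mathcal N(0,2I)$. Also,

$$|G|^2-|G'|^2=|Z|^2-|Z'|^2-2\langle X,W\rangle.$$

Given $(Z,Z')$, the phase is thus linear in $X$, and $q(x)=H(Z,x)\overline{H(Z',x)}$ is a product of at most four affine functions. Each factor has gradient of norm at most one and a subgaussian value at $X$. Hence $\|\nabla^lq(X)\|\le C$ for all $l$.

Put $\chi_s(\theta)=\mathbb E_{s,\theta}e^{-2i\xi\langle X,W\rangle}$. By the identity in (5), the expectation above is at most $C\sum_{l\le4}\|\nabla^l\chi_2(\theta_2)\|$. By (3) and Jensen's inequality, this is at most $C\|\chi_3(\theta_3)\|$. Averaging over $W$ gives

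$$\|\chi_3(\theta_3)\|^2=\mathbb E\,e^{-4\xi^2|X-X'|^2}=:\Theta(\xi),$$

where $X,X'$ are independent draws from $\mu_{3,\theta_3}$. We must show that $\Theta^{1/4}\le\beta$.

Let $\tilde p$ be the density of $M=\theta_3/3$. By Assumption 2, the conditional density of $X'$ is at most $\kappa^d(3/2\pi)^{d/2}/\tilde p(M)$. Integrating over $X'$ gives

$$\Theta(\xi)\le\mathbb E\min\Big\{1,\frac{(\kappa/|\xi|)^d}{\tilde p(M)}\Big\}\le(\kappa/|\xi|)^{d/2}\int\sqrt{\tilde p}.$$

The centered vector $M$ is subgaussian with parameter $v=\kappa+1$, so $\mathbb Ee^{|M|^2/(4v)}\le2^{d/2}$. Cauchy–Schwarz then gives $\int\sqrt{\tilde p}\le(8\pi v)^{d/4}$. With $\xi_1=e^2\kappa\sqrt{8\pi v}$, we obtain $\Theta(\xi)\le e^{-d}(\xi_1/|\xi|)^{d/2}$. For $|\xi|\le\xi_1$, Jensen's inequality gives

$$\Theta(\xi)\le\Theta(\xi_1)^{\xi^2/\xi_1^2}\le e^{-d\xi^2/\xi_1^2}.$$

This proves the first claim. Now fix $z$ and consider

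$$t\longmapsto\tfrac12(2\pi)^{-d/2}e^{-t/2}\,\mathbb E\big[F(X,Y,z)\mathbf 1\{|X-z|^2\le t\}\big].$$

This function is continuous and integrable. Its value at $d$ is $\pi_dp_\zeta(z)\bar F(z)$, and its Fourier transform is $p(z)\mathbb E_z[e^{i\xi T}F]$. Since $\beta$ is integrable, so is this transform for almost every $z$. Apply Fourier inversion at $t=d$, subtract the part weighted by $\nu$, and integrate over $z$ to obtain (7). □

### 7.5 Proof of Theorem 3

We replace the ball by a smooth positive weight and show that the resulting optimal model varies smoothly with its center. We then approximate that model by polynomials, fit them, and compute MCR.

**Step 1: replacing the ball.** For $\Lambda\ge4$, take $\nu(\xi)=e^{-d\xi^2/(2\Lambda^2)}$ and

$$\Psi(t)=\frac1\Lambda+\Psi_\nu(t)=\frac1\Lambda+\frac{\Lambda}{\pi_d\sqrt{2\pi d}}\,e^{-\Lambda^2(t-d)^2/(2d)}.\tag{8}$$

Let $M(z)$ be the average of $VV^\top$ over $B_r(z)$. Lemma 8 with the zero multiplier gives $\mathbb E\|M(\zeta)\|_{\rm op}\le C$. For the present multiplier, $1-\nu(\xi)\le\sqrt d\,|\xi|/\Lambda$. Since $\int|\xi|\beta\le C/d$ and $\|\mathbb E_zVV^\top\|_{\rm op}\le C$, we get

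$$\int\big\|p_\zeta M-p\,\mathbb E_z[\Psi VV^\top]\big\|_{\rm op}\,dz\le C/\Lambda.\tag{9}$$

Put $\tilde M=\mathbb E_z[\Psi VV^\top]/\mathbb E_z\Psi$. With probability at least $1-C\Lambda^{-1/2}$, the integrand at $\zeta$ is at most $\Lambda^{-1/2}p_\zeta(\zeta)$. The top left entry controls the normalization, so on this event

$$\|M-\tilde M\|_{\rm op}\le2\Lambda^{-1/2}(1+\|M\|_{\rm op}).$$

That entry also gives $\mathbb P(\zeta\in S)\le C/\Lambda+C\Lambda\,\mathbb P(Z\in S)$ for every set $S$.

Write a model as $b_0+\langle w,x-a(z)\rangle$, with coefficients $\alpha=(b_0,w)$. Let $A$ be the local feature covariance plus $\lambda I$. The moment matrix determines

$$\alpha^*,\qquad R,\qquad A_{jj},\qquad(A^{-1})_{jj},$$

where $\alpha^*$ is the optimal model and $R$ is its loss. Since $A\succeq\lambda I$, these quantities are Lipschitz in operator norm on bounded sets of moment matrices, with constants independent of $d$.

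We may therefore fix a large $\Lambda$, independent of $d$. It suffices to estimate these quantities for $\tilde M(Z)$, with arbitrarily small constant error and failure probability. In Steps 2–4 they refer to $\tilde M$, and $C$ may also depend on $\Lambda$ and $\lambda$.

**Step 2: smoothness.** Put $\Omega(x)=\mathbb E\,\Psi(|x|^2+E)$. Equation (8) gives $\sup_{t\ge0}\sqrt t\,|\Psi'(t)|\le C$. Hence

$$1/C\le\Omega\le C,\qquad|\nabla\Omega|\le C.$$

For either response $Y^\circ\in\{Y,X_j\}$, let $\alpha^*(z)$ minimize

$$\Phi_z(\alpha)=\mathbb E_z\Big[\Omega(z-X)\big((Y^\circ-b_0-\langle w,\bar X\rangle)^2+\lambda|w|^2\big)\Big].$$

The Hessian lies between $I/C$ and $CI$. Let $\rho$ be the optimal residual. Comparison with the constant model $\mathbb E_zY^\circ$ gives $\mathbb E_z\rho^2+|w^*|^2\le C$. Comparison with the zero model gives $\|\alpha^*\|\le C$. The normal equations are

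$$\mathbb E_z[\Omega\rho\,(1,\bar X)]=\lambda\,\mathbb E_z[\Omega]\,(0,w^*).$$

They remain valid with any fixed centering, because $\mathbb E_z[\Omega\rho]=0$. Differentiate them at a point $z$, keeping the centering fixed at $a(z)$. The terms that do not involve derivatives of $\alpha^*$ are

$$\mathbb E_z[\Omega\rho\,(1,\bar X)\otimes\bar X],\qquad\mathbb E_z[\rho\,(1,\bar X)\otimes\nabla\Omega],\qquad\lambda(0,w^*)\otimes\nabla\mathbb E_z\Omega.$$

We bound their Euclidean norms:

- Since $\mathbb E_z[\Omega\rho]=0$, the first term consists of the first two $\theta$-derivatives of $\mathbb E_{1,\theta}[\Omega\rho]$, with $\Omega\rho$ held fixed. Its norm is at most $C$ by (5).
- Column $i$ of the second term has squared norm at most $C\,\mathbb E_z[\rho^2(\partial_i\Omega)^2]$. The sum over $i$ is at most $C$.
- The third term has norm at most $C$, by (5) and the bounds on $\Omega$.

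We now invert the Hessian. Letting the centering move adds $\Sigma(1,z)w^*$ to $\nabla b_0^*$, which is also bounded. Thus $|\nabla\alpha^*|\le C$.

Similarly, the gradient of $\mathbb E_z[\Omega f]/\mathbb E_z\Omega$ has norm at most $C(\mathbb E_zf^2)^{1/2}$. Taking $f=X_j$ and $f=X_j^2$ bounds the gradients of these weighted means in $L^2$. For the response $Y$, subgaussianity gives $\mathbb E_z\rho^4\le C$. The envelope theorem, with $f=\rho^2$, then gives $|\nabla R|\le C$.

**Step 3: polynomial models.** Fix a small $\gamma>0$. By Lemma 7, there is a polynomial $\alpha=(b_0,w)$ of degree less than some $k$, independent of $d$, with $\|\alpha-\alpha^*\|\le\gamma$. Its uncentered intercept is $b_0-\langle w,a\rangle$. The term $\langle w,a\rangle$ need not be bounded independently of $d$, so we treat it separately. Put

$$H(X,z)=\langle w(z),z-X\rangle-\operatorname{div}w(z).$$

Then

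$$\langle w(z),a(z)\rangle=\langle w(z),z\rangle-\operatorname{div}w(z)-\mathbb E_zH,$$

and the first two terms are polynomials.

Given $X$, the variable $H(X,X+G)$ is the Gaussian divergence of $w(X+G)$ and has degree at most $k$ in $G$. Hermite expansion gives $\mathbb E|\nabla q(G)|^2\le(\deg q)\,\mathbb E|q(G)|^2$ for every polynomial $q$. With Gaussian integration by parts, this yields

$$\|H\|^2\le\|w\|^2+\|\nabla w\|^2\le k\|w\|^2,\qquad\|\nabla_zH\|^2\le k\|H\|^2.$$

Since $\nabla\mathbb E_zH=\mathbb E_z\nabla_zH+\mathbb E_z[H\bar X]$, both $\mathbb E_zH$ and its gradient have $L^2$ norm at most $Ck$. A second application of Lemma 7 approximates $\mathbb E_zH$ to within $\gamma$. We obtain polynomials $(w,b)$, of degree independent of $d$, whose objective exceeds $\mathbb E\,\Phi_Z(\alpha^*)$ by at most $C\gamma^2$.

**Step 4: fitting.** A polynomial $q$ of bounded degree has coefficient norm at most $d^{O(1)}\|q\|$. Indeed, $\mathbb P(|X|^2\le2\kappa d)\ge1/2$, so some $x$ with $|x|^2\le2\kappa d$ satisfies $\mathbb E\,q(x+G)^2\le2\|q\|^2$. Expanding $q(x+\cdot)$ in Hermite polynomials gives the claim. The polynomials in Step 3 therefore lie in a coefficient ball of radius $d^{O(1)}$.

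The objective in Algorithm 1, divided by $n$, is a convex quadratic in $d^{O(1)}$ variables. Its coefficients are sample means of variables with variance $d^{O(1)}$. By Chebyshev's inequality, $d^{O(1)}$ samples bring it within $1/d$ of its expectation, uniformly on the coefficient ball, with probability at least $1-1/d$. We can minimize it to accuracy $1/d$ in polynomial time. The lower Hessian bound then gives

$$\|\hat\alpha-\alpha^*\|^2\le C(\gamma^2+1/d).$$

For the response $X_j$, the optimal slope is $\mathbf e_j-\lambda A^{-1}\mathbf e_j$, where $\mathbf e_j$ is the $j$th basis vector. Its $j$th entry determines $(A^{-1})_{jj}$. The same fitting argument, without a slope, estimates the weighted means of $X_j$ and $X_j^2$, and hence $A_{jj}$.

Finally, the normal equations give $R=\mathbb E_z[\Omega Y\rho]/\mathbb E_z\Omega$. Using the fitted residual changes this function by at most $C|\hat\alpha-\alpha^*|$. By Step 2 and Lemma 7, $R$ is within $\gamma$ of a polynomial of bounded degree. The last regression therefore estimates $R$ with squared $L^2$ error at most $C(\gamma^2+1/d)$. Taking $\gamma$ small and $d$ large, and applying Markov's inequality, gives the estimates required in Step 1.

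**Step 5: the MCR interval.** We return to the distribution on the ball. For a model with slope $w=w^*+\Delta$ and mean residual $t$, expanding the square gives

$$e_B(g)=R+\langle\Delta,A\Delta\rangle+t^2,\qquad e_B^{\{j\}}(g)=e_B(g)+2w_j\big(A_{jj}w_j-(A\Delta)_j\big).\tag{10}$$

Put $u=(A^{1/2}\Delta,t)$, so the Rashomon set is $|u|^2\le\varepsilon-R$. The quantities $\Delta_j$ and $(A\Delta)_j$ are linear forms in $u$. Their squared norms are $(A^{-1})_{jj}$ and $A_{jj}$, and their inner product is 1.

After a rotation, each MCR endpoint is therefore the value of a three-dimensional optimization problem determined by $R$, $w_j^*$, $A_{jj}$, and $(A^{-1})_{jj}$. This value is continuous in the four parameters and does not otherwise depend on $d$. When $\|M\|_{\rm op}$ is bounded and $\eta\le R\le\varepsilon$, the parameters lie in a fixed compact set. Project their estimates onto that set and solve the problem by grid search. Uniform continuity proves part 3.

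Parts 1 and 2 follow from the estimates of $\alpha^*$ and $R$ and the bound on $\|M\|_{\rm op}$. A union bound covers the $K$ radii, and part 2 implies (1). □

### 7.6 Proof of Theorem 4

We estimate bounded local averages to exponential accuracy, apply this to moments, and recover the losses from the moments.

**Step 1: one local average.** Let $|f(X,Y)|\le1$. Put $\Lambda=2\xi_1\sqrt m$, and let $\nu$ be the indicator of $|\xi|\le\Lambda/\sqrt d$. Then $|\Psi_\nu|\le2\Lambda$. Since $m\le d/4$, the right side of (7) is at most $Ce^{-m}$.

The function $h_f(z)=\mathbb E_z[\Psi_\nu(T)f]$ is an integral, with total absolute weight at most $2\Lambda$, of the functions

$$\mathbb E_z[f\,\omega_\xi(z-X)],\qquad\omega_\xi(x)=e^{i\xi|x|^2},\quad|\xi|\le\Lambda/\sqrt d.$$

For standard Gaussian vectors $G,G_\rho$ with coordinatewise correlation $\rho$,

$$\mathbb E\big[\omega_\xi(G)\overline{\omega_\xi(G_\rho)}\big]=\big(1+4\xi^2(1-\rho^2)\big)^{-d/2}.$$

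By Hermite expansion, the $j$th derivative at $\rho=1$ equals $\|\nabla^j\omega_\xi(G)\|^2$. The right side is analytic and bounded by 2 on the complex disc $|\rho-1|\le1/(24\Lambda^2)$. Cauchy's estimate gives $\|\nabla^j\omega_\xi(G)\|^2\le2\,j!\,(24\Lambda^2)^j$. Leibniz's rule and (5) now give

$$\|\nabla^jh_f\|\le2\Lambda\sum_{l\le j}\binom jl\,l!\,(4\kappa)^{l/2}\|\nabla^{j-l}\omega\|_*\le C\Lambda(C_1m)^j\qquad(j\le m),$$

where $\|\cdot\|_*$ is the largest $L^2$ norm over the allowed $\xi$, and $C_1$ depends only on $\kappa$. Use Lemma 7 with $\tau=(4C_1m)^{-2}$ and $k=\lceil Cm^3\rceil$. It gives $\operatorname{dist}(h_f,\mathcal P_k)\le C\Lambda2^{-m}$.

We use the following case of Theorem 11.3 of Györfi et al. (2002). For responses bounded by $A_0$, least squares over a linear space of dimension $N$, truncated to $[-A_0,A_0]$, has expected squared $L^2$ error at most $CA_0^2N(1+\log n)/n$ plus eight times the squared approximation error.

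Regress $\Psi_\nu(T_i)f(X_i,Y_i)$ on $\mathcal P_k$ evaluated at $Z_i$. With $n=d^{Cm^3}$, the result satisfies $\mathbb E\|\hat h_f-h_f\|\le C\Lambda2^{-m}$. Let $\hat f$ be $\hat h_f/\hat h_1$ clipped to $[-1,1]$, with value zero if $\hat h_1=0$. Clipping ensures that $|\hat h_1|\,|\hat f-\bar f|\le|\hat h_f-\bar f\hat h_1|$, and so

$$p_\zeta|\hat f-\bar f|\le|p_\zeta\bar f-p\hat h_f|+3|p_\zeta-p\hat h_1|.$$

Integrating and applying (7) gives

$$\mathbb E|\hat f(\zeta)-\bar f(\zeta)|\le C\sqrt m\,2^{-m}.\tag{11}$$

**Step 2: local moments.** Put $D=\lceil C(\Gamma/\eta)^2\log(2dK/\delta)\rceil$. With probability at least $1-\delta/3$, all candidate balls lie in $\{|x|\le R_0\}$, where $R_0=C\sqrt{d/\delta}$ and $C$ may depend on $\sigma_1,\sigma_K$.

Apply (11) to each monomial in $x/R_0$ of degree at most $D$, and to its product with $y$, setting both to zero when $|x|>R_0$. There are at most $2(d+1)^D$ such functions. Given any constant $C_2$, choose the constant in $m$ large enough. By Markov's inequality and a union bound, outside a further event of probability $\delta/3$, all the corresponding unscaled local moments are estimated to within

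$$\eta\,(2d\Gamma/\delta)^{-C_2D}.\tag{12}$$

We also need a tail bound on the ball. The density of $\mu(\,\cdot\mid B_r(z))$ relative to $\mu_{1,z}$ is at most $p(z)/(2\pi_dp_\zeta(z))$. At $z=\zeta$, this bound has mean at most $3\sqrt d$. With probability at least $1-\delta/3$, it is at most $2^D$ for all candidate radii. Subgaussianity of $\mu_{1,\zeta}$ then gives, simultaneously for every vector $v$,

$$\mathbb E\big[|\langle v,X-a(\zeta)\rangle|^D\mid X\in N_r\big]^{1/D}\le C\sqrt D\,|v|.\tag{13}$$

**Step 3: all losses.** Work on these three events, and fix $g$ and $J$. Let $t$ be the value of $g$ at the estimated local mean of $X$, and put $S=g(X^J)-t$. Applying (13) to the parts of $w$ inside and outside $J$, and using (12), gives $(\mathbb E|S|^D)^{1/D}\le\rho/4$ with $\rho=C\Gamma\sqrt D$.

Let $\phi_y(u)=\ell(t+u,y)-\ell(t,y)$. By Jackson's theorem, some polynomial $q_y$ of degree at most $D$ approximates $\phi_y$ to within $C\rho/D$ on $[-\rho,\rho]$. Outside this interval, both $|q_y(u)|$ and $|\phi_y(u)|$ are at most $C\rho(2|u|/\rho)^D$. For $q_y$ this follows from the extremal growth of Chebyshev polynomials. Therefore

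$$\mathbb E|q_Y(S)-\phi_Y(S)|\le C\rho\,(1/D+2^{-D})\le C\Gamma/\sqrt D\le\eta/2.$$

The two draws that form $X^J$ are independent, and every function of $Y\in\{\pm1\}$ is affine. Thus $\mathbb E[\ell(t,Y)+q_Y(S)]$ is a linear combination of products of two local moments from Step 2.

The Chebyshev expansion of $q_y$ shows that its coefficients have absolute sum at most $C^D\rho$. Also $\sum_i|w_i|\le\Gamma\sqrt d$ and $|t|\le C\Gamma R_0$. The coefficients of the linear combination therefore have absolute sum at most $(2d\Gamma/\delta)^{CD}$, and each moment has absolute value at most $R_0^D$.

Define $\hat e^J_{N_r}(g)$ by substituting the estimated moments. For large enough $C_2$, (12) makes the substitution error at most $\eta/2$. The three events do not depend on $g$ or $J$, so the bound holds for all models and feature sets at once. □
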